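# The limits of image registration with non-negative matching pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The registration method of Fawzi and Frossard expands two images by non-negative matching pursuit (NMP) in a dictionary of non-negative atoms, and then aligns the expansions. Its guarantees pass to the images when the expansions are accurate. We determine the worst-case accuracy of these expansions. In every dictionary of non-negative atoms, $K$ steps of NMP capture at least a fraction $1/(3\log_2 4K)$ of the energy captured by the best non-negative $K$-term expansion. This order is optimal for *every* bounded non-negative generating function with bounded variation and a finite first moment, including the Gaussian. Namely, if the dictionary contains the translates on an $N\times N$ grid at all dyadic scales up to $N$, and $K\le N^2$, there is an exactly $K$-sparse image of whose energy NMP captures only a fraction $O(1/\log K)$, however long it runs. Under the same assumptions and for large $K$, we construct two $K$-sparse images at relative distance $O((\log K)^{-1/4})$ such that every optimal similarity between their NMP expansions leaves a relative error of at least $1/3$ between the images. In the Gaussian dictionary of Fawzi and Frossard, their feature-to-feature algorithm fails in the same way.

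## 1 Introduction

Sparse representations make it possible to compare images through lists of geometric features. When the features and their coefficients are non-negative, each feature can be read as a part of the depicted object. Any conclusion drawn from such a list, however, depends on the procedure that extracted it.

Fawzi and Frossard [1] use this idea for registration. They approximate two images $I_1,I_2$ by expansions $p,q$ in a parametric dictionary, and they test the transformations that carry a feature of $p$ onto a feature of $q$. Their main theorem bounds the resulting error between $p$ and $q$, and its proof uses the non-negativity of both atoms and coefficients. To return to the images, they assume that $\|I_1-p\|+\|I_2-q\|$ is negligible. The expansions are computed by NMP, which they suggest running until its residual falls below a threshold.

In this paper, we ask whether the accuracy assumption can be replaced by the assumption that the images are sparse. We show that it cannot, for any generating function in a broad class. In a multiscale dictionary, the worst-case fraction of the energy of a $K$-sparse image that NMP captures is $\Theta(1/\log K)$. The output can therefore be asymptotically no closer to the image than the zero image is. We identify the output on the hard images, and we use this description to construct two almost equal sparse images that are registered incorrectly. The error occurs even if the expansions are aligned optimally.

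Earlier work on greedy approximation can be divided according to the signs allowed for the coefficients. Ordinary matching pursuit [2] allows both signs and converges on the closed span of the dictionary. For targets with summable coefficients it has a polynomial rate [3], whose optimal exponent was determined by Klusowski and Siegel [4]. Their lower bound uses a dictionary built for the purpose. Ours holds in the given dictionary, and only the image is constructed.

Greedy methods with non-negative coefficients have been studied in [5, 6, 7], among others. The closest work is that of Locatello, Tschannen, Rätsch and Jaggi [8]. They point out that non-negative pursuits can stop at a suboptimal point, and they restore convergence by allowing earlier coefficients to decrease. The possibility of stalling is thus known. We are not aware of an earlier determination of the worst-case loss for non-negative atoms, or of its effect on registration.

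Our construction borrows three classical ideas. The images are martingales of the kind that are extremal for maximal inequalities [9, 10]. Their fine structure is hidden from the atoms by the duality between oscillating patterns and bounded variation [11]. We also compare a function with its local averages, as in proofs of improved Sobolev inequalities [12]. The main new step is a potential argument that controls every run of the pursuit without identifying the selected atoms.

Section 2 recalls the registration method. Section 3 contains the guarantee, the matching example and the consequence for registration. The longer proofs are in the appendices.

## 2 Registration from greedy approximations

### 2.1 Preliminaries

Images are real functions in $L^2(\mathbb R^2)$, with norm $\|\cdot\|$. We write $|X|$ for the area of a set $X$ and $f_+=\max(f,0)$. A similarity $\gamma=(b,a,\vartheta)\in SIM(2)$ acts on points by $x\mapsto b+aR_\vartheta x$. It acts unitarily on images by
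$$U(\gamma)f(x)=a^{-1}f\big(R_{-\vartheta}(x-b)/a\big).$$
A generating function $\phi\ge0$ with $\|\phi\|=1$ and a finite set $\mathcal T_d\subset SIM(2)$ define the dictionary
$$\mathcal D=\{U(\gamma)\phi:\gamma\in\mathcal T_d\}.$$
We abbreviate $\psi_{z,s}=U((z,s,0))\phi$. The set of combinations of at most $K$ atoms with non-negative coefficients is denoted by $\Sigma_K$.

The variation of $f\in L^1$ is the seminorm
$$V(f)=\sup_{y\ne0}\frac{\|f(\cdot+y)-f\|_1}{|y|}.$$
A change of variables gives $V(U(\gamma)f)=V(f)$. Atoms of all scales therefore have the same variation.

### 2.2 Problem formulation

The goal is to minimize $\|U(\eta)I_1-I_2\|$ over $\eta\in SIM(2)$. In [1], this problem is replaced by
$$(P):\qquad \text{minimize }\ \|U(\eta)p-q\|\ \text{ over }\eta\in SIM(2),$$
where $p$ and $q$ are sparse approximations of $I_1$ and $I_2$. The feature-to-feature algorithm minimizes the same objective over the set $\mathcal T_a^{p,q}$ of transformations that map some atom of $p$ onto some atom of $q$. This description includes the symmetries of $\phi$, as in [1, Appendix B]. The result may then be refined by descent on the objective of $(P)$.

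### 2.3 Sparse approximation algorithm

We consider a family of algorithms that includes approximate selection, in the sense of [13], and damped updates.

> **Algorithm 1: monotone pursuit with parameter $\kappa\in(0,1]$.**
>
> Set $p_0=0$. Write $r_t=I-p_t$ and $\mu_t=\max_{\psi\in\mathcal D}\langle r_t,\psi\rangle$. For $t=1,2,\dots$:
>
> 1. If $\mu_{t-1}\le0$, set $c_t=g_t=0$ and $p_t=p_{t-1}$.
> 2. Otherwise, choose $\psi_t\in\mathcal D$ with $g_t:=\langle r_{t-1},\psi_t\rangle\ge\kappa\mu_{t-1}$. Choose $c_t\in(0,g_t]$ and set $p_t=p_{t-1}+c_t\psi_t$.

NMP [1, Algorithm 2] is the case $\kappa=1$ and $c_t=g_t$. Ties are broken arbitrarily. Since the atoms are non-negative, $\mu_t$ is non-increasing.

## 3 Theoretical analysis

We first prove a guarantee that requires only non-negativity. We then show that its order is optimal in multiscale dictionaries, and we finally turn to registration.

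### 3.1 Analysis framework

We measure an approximation $f$ of $I$ by the *captured energy*
$$\Gamma_I(f)=\|I\|^2-\|I-f\|^2=2\langle I,f\rangle-\|f\|^2 .$$
Step $t$ of a monotone pursuit increases it by $2c_tg_t-c_t^2$, which lies between $c_tg_t$ and $2c_tg_t$.

Our examples use the following two assumptions.

**Definition 1.** A generating function $\phi$ is *admissible* if it is bounded, $V(\phi)<\infty$ and $\int(1+|x|)\phi(x)\,dx<\infty$.

**Definition 2.** The dictionary has *resolution* $N$ if it contains $\psi_{z,s}$ for all $z\in\{1,\dots,N\}^2$ and all powers of two $s\in[1,N]$. It may contain any other similarity copies of $\phi$.

Gaussians are admissible, and so are normalized indicators of ellipses and polygons. The main experiments of [1] use an anisotropic Gaussian with parameters in the grid
$$\mathcal G=\mathbb Z^2\times\{2^{i/2}:i\ge0\}\times\tfrac{\pi}{8}\mathbb Z .$$
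That dictionary has a resolution proportional to the side of the image. As in the analysis of [1], we regard its atoms as functions on the plane.

From now on, $C$ denotes a positive constant that depends only on $\phi$ and may change between occurrences.

### 3.2 Approximation performance with non-negative atoms

**Theorem 1.** *Let $\mathcal D$ be any finite set of non-negative functions of unit norm. For every image $I$ and every $K\ge1$, NMP satisfies*
$$\Gamma_I(p_K)\ \ge\ \frac{1}{3\log_2(4K)}\,\sup_{f\in\Sigma_K}\Gamma_I(f).$$

*Proof.* The coefficients $c_t=\max(\mu_{t-1},0)$ are non-increasing. Put $W=\Gamma_I(p_K)=\sum_{t\le K}c_t^2$. If $s\le t$ and $c_t>0$, then
$$\langle p_{t-1}-p_{s-1},\psi_t\rangle=\langle r_{s-1},\psi_t\rangle-c_t\le c_s-c_t .$$
Step $t$ therefore increases the squared distance to $p_{s-1}$ by at most $2c_t(c_s-c_t)+c_t^2\le c_s^2$. Hence $\|p_t-p_{s-1}\|\le c_s\sqrt{t-s+1}$.

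Split the first $K$ steps into the blocks $[2^i,2^{i+1})$. Since $2^ic_{2^i}^2\le2\sum_{2^{i-1}<t\le2^i}c_t^2$, the Cauchy–Schwarz inequality gives
$$\|p_K\|\le\sum_{0\le i\le\log_2K}2^{i/2}c_{2^i}\le\sqrt{2(1+\log_2K)\,W}.$$

Let $f\in\Sigma_K$ have coefficient vector $a$. Non-negativity gives $\|a\|_2\le\|f\|$, so $\|a\|_1\le\sqrt K\|f\|$. Also $\mu_K\le c_K\le\sqrt{W/K}$. Thus
$$\langle I,f\rangle=\langle r_K,f\rangle+\langle p_K,f\rangle\le X\|f\|,\qquad X=\Big(1+\sqrt{2+2\log_2K}\Big)\sqrt W .$$
Consequently $\Gamma_I(f)\le2X\|f\|-\|f\|^2\le X^2\le3\log_2(4K)\,W$. The last step uses $(1+x)^2\le\frac32(2+x^2)$. ∎

In particular, NMP captures at least a fraction $1/(3\log_24K)$ of the energy of every image in $\Sigma_K$.

### 3.3 Approximation performance in multiscale dictionaries

#### 3.3.1 Lower bound on the approximation error

Our main result shows that no choice of admissible generating function improves this order.

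**Theorem 2.** *Let $\phi$ be admissible, let $\mathcal D$ have resolution $N$, and let $2\le K\le N^2$. There is a nonzero image $I\in\Sigma_K$ such that every monotone pursuit with parameter $\kappa$ satisfies*
$$\|I-p_t\|^2\ \ge\ \Big(1-\frac{C}{\kappa\log K}\Big)\|I\|^2\qquad\text{for all }t\ge0 .$$

For any fixed $\varepsilon<1$ and large $K$, the stopping rule $\|r_t\|\le\varepsilon\|I\|$ is therefore never triggered by NMP on this image, although the image is exactly sparse.

The idea is to show the pursuit a different picture at each scale. It first sees a uniform square and fills it. At the next scale, the square turns out to consist of two slightly brighter bars and a thin dark gap. The pursuit brightens the bars, but it cannot remove what it has put in the gap. The same then happens inside each bar. We now make this precise.

#### 3.3.2 Barcode images

Fix a depth $n$, a number $\chi\in\{1,2\}$, and rates $u_0,\dots,u_n$ with
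$$\frac1n\le u_j\le\frac1{100},\qquad 0.99\le\frac{u_{j+1}}{u_j}\le1. \tag{1}$$
Starting from $\lambda_0=w_0=1$, define
$$\Delta_j=u_j\lambda_j,\quad\lambda_{j+1}=\lambda_j+\Delta_j,\quad w_{j+1}=\frac{w_j}{1+\chi u_j},\quad\ell_j=2^{-j}w_j,\quad\tau_j=\Delta_j\ell_j .$$
It follows directly from (1) that
$$\frac13\le\frac{\tau_{j+1}}{\tau_j}\le\frac12,\qquad\tau_n\ge6^{-n},\qquad\ell_j\ge3^{-j},\qquad\lambda_j\le1.01^j,\qquad\lambda_jw_j\le1. \tag{2}$$

Let $S_0=Q$ be an axis-parallel unit square. Inductively, $S_j$ is a union of $2^j$ vertical bars of width $\ell_j$ and height $1$, so $|S_j|=w_j$. We obtain $S_{j+1}$ by removing a central vertical gap from each bar. The union of these gaps is $G_j=S_j\setminus S_{j+1}$, and $|G_j|=\chi u_jw_{j+1}$.

**Definition 3.** Let $J_0=\mathbf 1_Q$. Let $J_{j+1}$ equal $J_j$ outside $S_j$ and $\lambda_{j+1}$ on $S_{j+1}$. On each gap of $G_j$, define $J_{j+1}$ by one of the following rules, used at all levels.

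| Type | $\chi$ | Value on the gap |
|---|---|---|
| empty | 1 | $0$ |
| split | 2 | $\lambda_j$ on the left half, $0$ on the right half |
| flat | 2 | $\lambda_j/2$ |

The image $J=J_n$ is a *barcode* on $Q$. Its *envelope* is $M=M_n$, where
$$M_j=\mathbf 1_Q+\sum_{i<j}\Delta_i\mathbf 1_{S_{i+1}}=\max_{i\le j}J_i .$$
Its *cost* is $\mathcal E=\sum_{j<n}e_j$, where $e_j=\Delta_j^2w_j+0.95^j$.

Each rule lowers the gap by $\lambda_j/\chi$ on average. Hence $J_{j+1}-J_j$ has mean zero on every horizontal section of every bar of $S_j$. In other words, $(J_j)$ is a martingale on $Q$ and $M$ is its maximal function. In particular $\int_{S_j}J=\lambda_jw_j$, which gives
$$\Gamma_J(M)=1+\sum_{j<n}\big(2\Delta_j\lambda_{j+1}-\lambda_{j+1}^2+\lambda_j^2\big)w_{j+1}=1+\sum_{j<n}\Delta_j^2w_{j+1}. \tag{3}$$
This is the identity behind Doob's $L^2$ inequality (compare [10]). It shows that an envelope with small increments captures little energy.

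The next lemma shows that the late levels have little effect on correlations with atoms, whatever their scale.

**Lemma 1.** *For every barcode and every $f\in L^1\cap L^2$, we have $|\langle J-J_j,f\rangle|\le2\tau_jV(f)$.*

*Proof.* Let $F(x)=\int_{-\infty}^{x_1}(J_{i+1}-J_i)(y,x_2)\,dy$. On a horizontal section of a bar, the positive and negative parts of the integrand have the same integral, which is at most $\Delta_i\ell_i$. Thus $|F|\le\tau_i$. By dominated convergence,
$$|\langle J_{i+1}-J_i,f\rangle|=\lim_{y\to0}\Big|\Big\langle F,\frac{f(\cdot-(y,0))-f}{y}\Big\rangle\Big|\le\tau_iV(f).$$
Sum over $i\ge j$ and use (2). ∎

#### 3.3.3 Behavior of the pursuit on barcodes

Assume that $\phi$ is admissible, that $\mathcal D$ has resolution $N$, and that $K\le N^2$ exceeds a constant depending on $\phi$. Let $n$ be the largest integer with $2^{66n+6}\le K$, and put $h=2^{-33n}$. Then $n\asymp\log K$ and $N\ge8/h$.

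We change units by applying $U((0,h,0))$ to all images and atoms. This unitary map preserves pursuits and conjugates $SIM(2)$ to itself. In the new units,
$$\psi_{z,s}\in\mathcal D\quad\text{for all }z\in h\mathbb Z^2\cap(0,8]^2\text{ and all powers of two }s\in[h,1]. \tag{4}$$
These assumptions and units are used in the rest of this subsection and in the appendices.

Let $Q_1=[1,2]\times[1,2]$ and $Q_2=[4,5]\times[1,2]$. A *pattern* is an image
$$J=\theta_1J^1+\theta_2J^2,\qquad\theta_1\in[1,2],\quad\theta_2\in\{0\}\cup[1,2],$$
where $J^1$ and $J^2$ are barcodes of depth $n$ on $Q_1$ and $Q_2$, with the same rates and the same $\chi$. We define $J_j$, $M_j$ and $M$ by the same linear combination. The two barcodes have a common cost $\mathcal E\ge1$.

**Lemma 2.** *For every pattern $J$ there is an image $I\in\Sigma_{K-1}$ with $\|I-J\|\le C8^{-n}$.*

**Proposition 1.** *Let $J$ be a pattern, and let $I$ be any image with $\|I-J\|\le6^{-n}$. Every monotone pursuit of $I$ with parameter $\kappa$ satisfies*
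$$\Gamma_I(p_t)\le C\mathcal E/\kappa\qquad\text{for all }t\ge0 .$$
*Moreover, NMP satisfies $\|p_t-M\|^2\le C\mathcal E$ for all $t\ge K-1$.*

Thus NMP approximates the maximal function of the pattern, whichever admissible $\phi$ is used. We prove Proposition 1 in Appendix A and Lemma 2 in Appendix B.

*Proof of Theorem 2.* By enlarging $C$, we may assume that $K$ is large. Take the empty barcode on $Q_1$ with rates $u_j=2/(j+200)$, which satisfy (1) when $n\ge200$. Then
$$\lambda_j=\frac{(j+200)(j+201)}{200\cdot201},\qquad w_j=\frac1{\lambda_j},\qquad\Delta_j^2w_j=u_j^2\lambda_j\le1 .$$
Hence $\mathcal E\le n+20$. On the other hand, $J=\lambda_n\mathbf 1_{S_n}$ has energy $\lambda_n\ge(n/201)^2$. For the image $I$ of Lemma 2, Proposition 1 gives $\Gamma_I(p_t)/\|I\|^2\le C/(\kappa n)$. ∎

**Remark.** Rescaling the final output does not make it accurate. In this example $\langle J,M\rangle=\|J\|^2$, and (3) gives $\|M\|^2=(2-o(1))\|J\|^2$. By Proposition 1, the best multiple of the NMP output after $K$ or more steps leaves a fraction $1/2-o(1)$ of the energy in the residual.

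Rescaling optimally after *every* step, as proposed by Petrova [14], does remove the obstruction. Indeed, $r_t$ is then orthogonal to $p_t$, so for $I\in\Sigma_K$ we have $\|r_t\|^2=\langle r_t,I\rangle\le(\mu_t)_+\sqrt K\|I\|$. Together with $\|r_{t+1}\|^2\le\|r_t\|^2-(\mu_t)_+^2$, the standard recursion of [3] gives $\|r_t\|^2\le\frac{K}{K+t}\|I\|^2$.

### 3.4 Registration performance

A poor approximation might still be good enough for registration, since the two images could be distorted in the same way. The next theorem shows that this cannot be guaranteed.

**Theorem 3.** *Let $\phi$ be admissible, let $\mathcal D$ have resolution $N$, and let $K_0(\phi)\le K\le N^2$. There are images $I_1,I_2\in\Sigma_K$ with*
$$\|I_1\|=1,\qquad\|I_1-I_2\|\le C(\log K)^{-1/4},$$
*and a rotation $\omega$ by the angle $\pi$, with the following properties. Let $p$ and $q$ be outputs of NMP on $I_1$ and $I_2$ after at least $K$ steps.*

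1. *We have $\|U(\omega)p-q\|\le C(\log K)^{-1/4}$.*
2. *Every $\eta\in SIM(2)$ with $\|U(\eta)p-q\|\le\|U(\omega)p-q\|$ satisfies $\|U(\eta)I_1-I_2\|\ge1/3$.*
3. *If $\phi$ is even and $\mathcal T_d\subset\mathcal G$, the images can be chosen so that, in addition, $\omega\in\mathcal T_a^{p,q}$.*

Part 2 applies to every solution of $(P)$. In the Gaussian dictionary of [1], part 3 makes it apply also to the output of the feature-to-feature algorithm, with or without descent. The algorithm then reports a distance close to zero, and the true distance is indeed close to zero. Both error measures of [1, Section 3.1] are therefore small, yet the returned transformation is wrong.

The proof, in Appendix C, uses the fact that split and flat barcodes have the same envelope but different norms. We place one of each side by side. A small change of brightness then makes it preferable to exchange them when the expansions are aligned.

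## 4 Conclusions

For every admissible generating function, in dictionaries of resolution at least $\sqrt K$, the worst-case fraction of the energy of a $K$-sparse image captured by NMP has order exactly $1/\log K$. The accuracy assumption of [1] therefore does not follow from sparsity, and without it even an exact solution of $(P)$ can misregister almost equal sparse images. In this setting, a uniform guarantee for sparse images requires a change in the feature extraction or in the objective $(P)$. Extractors that can decrease earlier coefficients [8, 14] are natural candidates.

These results do not contradict the theorems of [1]. Our examples are worst-case and asymptotic, and the constants are large, so they make no prediction for the small values of $K$ used in its experiments. The best constant in front of $1/\log K$ remains open.

## Appendix A. Proof of Proposition 1

Let $Y$ be a random vector with density $\phi/\|\phi\|_1$. Then $\mathbb E|Y|<\infty$, and
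$$\mathbb E f(z+sY)=\frac{\langle f,\psi_{z,s}\rangle}{s\|\phi\|_1}. \tag{5}$$

### A.1 Small correlations force the bars to be filled

**Lemma 3.** *Consider a single barcode on $Q$. Let $0\le j<n$, $2^{-n/2}\le\epsilon\le1/4$ and $L\ge1$. Suppose that $P\in L^1\cap L^2$ satisfies*
$$\langle J_j-P,\psi_{z,s}\rangle\le L\tau_j$$
*for all $z\in Q$ and all powers of two $s\in[8^{-n},1]$. Then*
$$\Delta_j\int_{S_j}(\lambda_j-P)_+\ \le\ C\epsilon\,\tau_jV(P)+CL\epsilon^{-1}e_j .$$

*Proof.* We compare $P(x)$ with its average against a nearby atom. Near old gaps we use smaller atoms, so that their tails put little mass in those gaps.

Write $\ell=\ell_j$. For $x\in S_j$, let $k(x)$ be the largest integer $k\in[0,j/4]$ such that
$$\operatorname{dist}(x,\mathbb R^2\setminus S_{j-4k})\le2^k\ell .$$
The value $k=0$ always qualifies. Let $X_k=\{x\in S_j:k(x)=k\}$. The set $S_{j-4k}$ consists of $2^{j-4k}$ rectangles of perimeter at most $4$, so
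$$|X_k|\le4\cdot2^{j-4k}\,2^k\ell=4\cdot8^{-k}w_j. \tag{6}$$

Put $\rho_k=\epsilon\ell2^{-k}$, and let $s_k$ be the power of two in $(\frac12\epsilon\ell4^{-k},\epsilon\ell4^{-k}]$. By (2), $s_k\ge\frac126^{-n}\ge8^{-n}$. For $x\in X_k$, choose $v\in\{\pm1\}^2$ pointing in each coordinate towards the center of the bar that contains $x$, and set $z=x+\rho_kv$. Since $\rho_k\le\ell/4$, the point $z$ lies in that bar, at distance at least $\rho_k$ from its boundary. Let $X_{k,v}$ be the part of $X_k$ with a given $v$.

By (5), the hypothesis, and the inequality $J_j\ge\lambda_j\mathbf 1_{S_j}$,
$$(\lambda_j-P(x))_+\le\mathbb E\big|P(z+s_kY)-P(x)\big|+\frac{L\tau_j}{s_k\|\phi\|_1}+\lambda_j\Pr(z+s_kY\notin S_j). \tag{7}$$
We integrate the three terms over the sets $X_{k,v}$ and sum.

*First term.* By the definition of $V$, its contribution is at most
$$4\sum_k\big(\sqrt2\rho_k+s_k\mathbb E|Y|\big)V(P)\le C\epsilon\ell\,V(P).$$

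*Second term.* By (6), its contribution is at most
$$CL\epsilon^{-1}\Delta_jw_j\sum_k4^k8^{-k}\le CL\epsilon^{-1}\Delta_jw_j .$$

*Third term.* The complement of $S_j$ is the union of the sets $Z_m=G_{j-m}$ for $1\le m\le j$ and $Z_{j+1}=\mathbb R^2\setminus Q$. Fix $m$ and put $k'=\lfloor(m-1)/4\rfloor$. Then $k'\le j/4$, and $Z_m$ is disjoint from $S_{j-4k'}$. We claim that for $x\in X_k$,
$$z+s_kY\in Z_m\ \Longrightarrow\ |Y|\ge2^{\max(k,k')}. \tag{8}$$
Indeed, leaving the bar requires $|Y|\ge\rho_k/s_k\ge2^k$. If $k'>k$, the maximality of $k(x)$ gives
$$\operatorname{dist}(z,Z_m)\ge2^{k'}\ell-\sqrt2\rho_k\ge2^{k'}\ell/2\ge2^{k'}s_k .$$
This proves (8).

By Markov's inequality, the event on the right of (8) has probability at most $C2^{-k/2-m/8}$. For fixed $Y$, $k$ and $v$, the map $x\mapsto z+s_kY$ is a translation. Fubini's theorem therefore gives
$$\int_{X_{k,v}}\Pr(z+s_kY\in Z_m)\,dx\le C2^{-k/2-m/8}\min(|Z_m|,w_j).$$
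For $m\le j$, condition (1) gives $|Z_m|\le2u_{j-m}w_{j-m}\le2(1.04)^mu_jw_j$. Since $2^{1/8}>1.09$, we can sum over $k$, $v$ and $m$. The third term contributes at most
$$C\lambda_j\big(u_jw_j+2^{-j/8}w_j\big)\le C\big(\Delta_jw_j+2^{-j/8}\big).$$

Multiply the three contributions by $\Delta_j$. We have $\Delta_j\ell=\tau_j$ and $\Delta_j2^{-j/8}\le(1.01/1.09)^j\le0.95^j$, so the lemma follows. ∎

### A.2 The potential argument

**Reduction to a sufficiently long run.** We have $\|J\|^2\le\|J\|_\infty\|J\|_1\le C2^n$, so $\|r_t\|^2\le\|I\|^2\le C2^n$. An NMP step taken when $\mu_{t-1}>\tau_n$ decreases the squared residual norm by more than $\tau_n^2$. There are thus at most $C72^n\le K-1$ such steps.

It follows that NMP satisfies $\mu_T\le\tau_n$ for all $T\ge K-1$. Any finite monotone pursuit can also be extended by NMP steps until this inequality holds, and the extension does not decrease the captured energy. It therefore suffices to prove that
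$$\mu_T\le\tau_n\quad\Longrightarrow\quad\|M-p_T\|^2+\sum_{t\le T}c_tg_t\le C\mathcal E/\kappa. \tag{9}$$

**Stages.** Put $A=8V(\phi)+1$. Lemma 1 and the bound $\|I-J\|\le\tau_n$ give
$$|\langle I-J_j,U(\gamma)\phi\rangle|\le A\tau_j\qquad(\gamma\in SIM(2),\ 0\le j\le n). \tag{10}$$
Let $t_j$ be the first time $t\ge0$ with $\mu_t\le4A\tau_j/\kappa$, and let $t_{-1}=0$. Then $t_{-1}\le t_0\le\dots\le t_n\le T$. Define
$$P_j=p_{t_j},\qquad\Phi_j=\|M_j-P_j\|^2,\qquad W_j=\sum_{t_{j-1}<t\le t_j}c_tg_t,\qquad W=\sum_{j=0}^nW_j .$$

**Each step approaches the current envelope.** Let $t_{j-1}<t\le t_j$. Then $g_t\ge\kappa\mu_{t-1}>4A\tau_j$. Since $M_j\ge J_j$ and $\psi_t\ge0$, inequality (10) gives
$$\langle M_j-p_{t-1},\psi_t\rangle\ge g_t-A\tau_j\ge\tfrac34g_t .$$
The step therefore decreases the squared distance to $M_j$ by at least $\frac32c_tg_t-c_t^2\ge\frac12c_tg_t$. Summing over the stage,
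$$\Phi_j+\tfrac12W_j\le\|M_j-P_{j-1}\|^2. \tag{11}$$
For $j=0$, the right-hand side is $\|M_0\|^2\le8$.

**Raising the envelope costs little.** Let $z\in Q_1\cup Q_2$, and let $s\in[8^{-n},1]$ be a power of two. For any $z'$ we have
$$\|\psi_{z,s}-\psi_{z',s}\|^2\le\|\phi\|_\infty V(\phi)\,|z-z'|/s. \tag{12}$$
By (4), $\psi_{z,s}$ is thus within $C2^{-15n}$ of an atom of $\mathcal D$. Hence $\langle r_t,\psi_{z,s}\rangle\le\mu_t+\tau_n$ for all $t$, when $n$ is large. Together with (10), this gives
$$\langle J_j-P_j,\psi_{z,s}\rangle\le L\tau_j,\qquad L=4A/\kappa+A+1 .$$

Since $J_j\ge\theta_iJ_j^i$, Lemma 3 applies to each barcode $J^i$ with $\theta_i\ne0$ and to the function $P=P_j/\theta_i$. Write $S_j^i$ for the union of its bars at level $j$. For $j<n$ we obtain
$$
\begin{aligned}
\|M_{j+1}-P_j\|^2&=\Phi_j+\sum_{i:\theta_i\ne0}\theta_i^2\Big(2\Delta_j\int_{S_{j+1}^i}(\lambda_j-P_j/\theta_i)+\Delta_j^2w_{j+1}\Big)\\
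&\le\Phi_j+C_0\epsilon\,\tau_jV(P_j)+\frac{C}{\kappa\epsilon}\,e_j ,
\end{aligned}\tag{13}
$$
where $C_0\ge1$ depends only on $\phi$.

**The variation is controlled by the captured energy.** In stage $i$ we have $g_t>4A\tau_i$, so the coefficients of that stage sum to at most $W_i/(4A\tau_i)$. All atoms have variation $V(\phi)$. By (2),
$$\sum_{j<n}\tau_jV(P_j)\le\frac{V(\phi)}{4A}\sum_{i}W_i\sum_{j\ge i}\frac{\tau_j}{\tau_i}\le W. \tag{14}$$
Choose $\epsilon=1/(4C_0)$, which is allowed in Lemma 3 for large $n$. Combine (11) with (13), sum over the stages, and use (14). This gives
$$\Phi_n+\tfrac12W\le8+\tfrac14W+C\mathcal E/\kappa .$$
Hence $\Phi_n+W\le C\mathcal E/\kappa$.

**The remaining steps.** Put $\widetilde M=M+I-J$. Then $\widetilde M\ge I$ and $\|\widetilde M-M\|\le1$. Every nonzero step after time $t_n$ satisfies $\langle\widetilde M-p_{t-1},\psi_t\rangle\ge g_t$, so it decreases the squared distance to $\widetilde M$ by at least $c_tg_t$. Therefore
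$$\|\widetilde M-p_T\|^2+\sum_{t_n<t\le T}c_tg_t\le\|\widetilde M-P_n\|^2\le2\Phi_n+2 .$$
This proves (9), and with it Proposition 1. ∎

## Appendix B. Proof of Lemma 2

Let $\sigma=2^{-9n}$, and let $[y]$ denote a point of $h\mathbb Z^2$ nearest to $y$. Define
$$\widetilde J=\frac1{\sigma\|\phi\|_1}\int J(y)\,\psi_{y,\sigma}\,dy=\mathbb EJ(\cdot-\sigma Y),\qquad I=\frac1{\sigma\|\phi\|_1}\int J(y)\,\psi_{[y],\sigma}\,dy .$$
By (4), $I$ is a non-negative combination of at most $2(h^{-1}+1)^2\le K-1$ atoms of $\mathcal D$.

The pattern $J$ is a combination of at most $C2^n$ indicators of disjoint rectangles in $Q_1\cup Q_2$, with coefficients at most $2^{n+1}$. Thus $V(J)\le C4^n$, and
$$\|\widetilde J-J\|^2\le\|J\|_\infty\,\|\widetilde J-J\|_1\le2^{n+1}\sigma\,\mathbb E|Y|\,V(J)\le C64^{-n}.$$
Since $\|J\|_1\le4$, inequality (12) gives
$$\|I-\widetilde J\|\le C\sigma^{-1}(h/\sigma)^{1/2}=C8^{-n}.$$
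The triangle inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3

### C.1 The two images

Take $\chi=2$ and constant rates $u_j=u=n^{-1/2}$, which satisfy (1) for $n\ge10^4$. Then
$$1\le\lambda_j^2w_j=\Big(1+\frac{u^2}{1+2u}\Big)^j\le3\qquad(j\le n),$$
so $\mathcal E\le3u^2n+20=23$.

Let $H$ be the split barcode on $Q_1$, and let $F$ be the flat barcode on $Q_2$. Let $\omega$ be the rotation by $\pi$ about $z_0=(3,3/2)$. The bars are placed symmetrically, so $\omega$ exchanges the envelopes $M^H$ and $M^F$. Their common norm $m$ satisfies
$$m^2=\sum_{j<n}\lambda_j^2|G_j|+\lambda_n^2w_n\asymp un=\sqrt n .$$
The term $\lambda_n^2w_n$ is at most $3$. The two gap rules therefore give
$$\|H\|^2=\tfrac12m^2+O(1),\qquad\|F\|^2=\tfrac14m^2+O(1). \tag{15}$$

Let $\theta=1+D/m$, where the constant $D$ is chosen below and $n$ is so large that $\theta\le2$. Consider the patterns and envelopes
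$$J'=\theta H+F,\quad M'=\theta M^H+M^F,\qquad\qquad J''=H+\theta F,\quad M''=M^H+\theta M^F .$$
Note that $U(\omega)M'=M''$. Let $I_1$ and $I_2$ be the images given by Lemma 2 for $J'$ and $J''$. By Proposition 1,
$$\|I_1-J'\|,\ \ \|I_2-J''\|,\ \ \|p-M'\|,\ \ \|q-M''\|\ \le\ C_1, \tag{16}$$
where $C_1$ depends only on $\phi$ and not on $D$. Set $D=5C_1$. Then
$$\|I_1-I_2\|\le C,\qquad\|U(\omega)p-q\|\le2C_1,\qquad\|I_1\|=\big(\tfrac{\sqrt3}2+o(1)\big)m .$$
NMP commutes with multiplication by positive scalars. Dividing both images by $\|I_1\|\asymp n^{1/4}$ therefore gives the stated distance and part 1. We keep the unnormalized images below.

### C.2 Proof of part 2

We first show that
$$\eta Q_1\cap Q_1\ne\emptyset\quad\Longrightarrow\quad\|U(\eta)M'-M''\|\ge D. \tag{17}$$
The two squares are at distance $2$, so a set of diameter at most $\sqrt2$ meets at most one of them. Also, the norm of $U(\eta)f$ on $\eta X$ equals the norm of $f$ on $X$. Suppose that $\eta Q_1$ meets $Q_1$, and let $a$ be the scale factor of $\eta$.

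- If $a\le1$, then $\eta Q_1$ misses $Q_2$. On $\eta Q_1$, the norm of $U(\eta)M'$ is $\theta m$ and that of $M''$ is at most $m$.
- If $a>1$ and $\eta^{-1}Q_2$ misses $Q_1$, then on $Q_2$ the norm of $M''$ is $\theta m$ and that of $U(\eta)M'$ is at most $m$.
- If $a>1$ and $\eta^{-1}Q_2$ meets $Q_1$, then both $\eta^{-1}Q_1$ and $\eta^{-1}Q_2$ miss $Q_2$. On $\eta Q_2$, the norm of $U(\eta)M'$ is $m$ and $M''$ vanishes.

In each case the two norms differ by at least $(\theta-1)m=D$, which proves (17).

Now let $\|U(\eta)p-q\|\le\|U(\omega)p-q\|$. By (16), $\|U(\eta)M'-M''\|\le4C_1<D$. Hence $\eta Q_1$ and $Q_1$ are disjoint.

On $\eta Q_1$, the norm of $U(\eta)J'$ is $\theta\|H\|$ and that of $J''$ is at most $\theta\|F\|$. On $Q_1$, the norm of $J''$ is $\|H\|$ and that of $U(\eta)J'$ is at most $\|F\|$. By (15) and (16),
$$\frac{\|U(\eta)I_1-I_2\|}{\|I_1\|}\ge\frac{\sqrt2\,(\|H\|-\|F\|)-2C_1}{\|I_1\|}=\frac{2-\sqrt2}{\sqrt3}+o(1).$$
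Since $(2-\sqrt2)/\sqrt3>0.338$, part 2 holds for large $K$.

### C.3 Proof of part 3

We add to both images an atom that is fixed by $\omega$ and that NMP must select first. Let $\psi_*=\psi_{z_0,h}$, which belongs to $\mathcal D$ by (4). Since $\phi$ is even, $U(\omega)\psi_*=\psi_*$.

There is a constant $\zeta>0$, depending only on $\phi$, such that
$$\langle\psi_*,\psi\rangle\le1-\zeta\qquad\text{for all }\psi\in\mathcal D\setminus\{\psi_*\}.$$
To see this, return to the original units and translate $\psi_*$ to $\phi$, which preserves $\mathcal G$. For $\gamma=(b,a,\vartheta)\in\mathcal G$, the correlation $\langle\phi,U(\gamma)\phi\rangle$ is at most $\|\phi\|_1\|\phi\|_\infty/a$. For fixed $a$ and $\vartheta$, it tends to zero as $|b|\to\infty$. Only finitely many atoms of the infinite grid therefore have correlation above $1/2$ with $\phi$, and those different from $\phi$ have correlation strictly below $1$.

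By (10) with $j=0$, we have $0\le\langle I_i,\psi\rangle\le3+A$ for $i=1,2$ and every $\psi\in\mathcal D$. Put $\beta=(4+A)/\zeta$ and
$$\widehat I_i=I_i+\beta\psi_*\in\Sigma_K .$$
The correlation of $\widehat I_i$ with $\psi_*$ is at least $\beta$. Its correlation with any other atom is at most $\beta(1-\zeta)+3+A<\beta$. NMP thus selects $\psi_*$ first in both images, and $\omega\in\mathcal T_a^{p,q}$.

The first residual is $I_i-\langle I_i,\psi_*\rangle\psi_*$. By Lemma 2 and the bound $2^{n+1}$ on the values of a pattern,
$$\langle I_i,\psi_*\rangle\le C8^{-n}+2^{n+1}h\|\phi\|_1\le C8^{-n}.$$
For large $n$, this residual is within $6^{-n}$ of the corresponding pattern. At least $K-1$ steps remain, so Proposition 1 applies to them. Hence (16) holds for $\widehat I_1$, $\widehat I_2$ and their outputs, with $C_1$ replaced by $C_1+\beta+1$. This constant is again independent of $D$. We set $D$ to five times its value, and the proofs of parts 1 and 2 apply unchanged. ∎

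## References

[1] A. Fawzi and P. Frossard, Image registration with sparse approximations in parametric dictionaries, *SIAM J. Imaging Sci.* 6 (2013); arXiv:1301.6646.

[2] S. Mallat and Z. Zhang, Matching pursuits with time-frequency dictionaries, *IEEE Trans. Signal Process.* 41 (1993).

[3] R. DeVore and V. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.* 5 (1996).

[4] J. Klusowski and J. Siegel, Sharp convergence rates for matching pursuit, *IEEE Trans. Inform. Theory* 71 (2025); arXiv:2307.07679.

[5] E. Livshits, On $n$-term approximation with positive coefficients, *Math. Notes* 82 (2007).

[6] A. Bruckstein, M. Elad and M. Zibulevsky, On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations, *IEEE Trans. Inform. Theory* 54 (2008).

[7] M. Yaghoobi, D. Wu and M. Davies, Fast non-negative orthogonal matching pursuit, *IEEE Signal Process. Lett.* 22 (2015).

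[8] F. Locatello, M. Tschannen, G. Rätsch and M. Jaggi, Greedy algorithms for cone constrained optimization with convergence guarantees, *Advances in Neural Information Processing Systems* (2017); arXiv:1705.11041.

[9] L. Dubins and D. Gilat, On the distribution of maxima of martingales, *Proc. Amer. Math. Soc.* 68 (1978).

[10] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.* 23 (2013).

[11] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.

[12] M. Ledoux, On improved Sobolev embedding theorems, *Math. Res. Lett.* 10 (2003).

[13] V. Temlyakov, Weak greedy algorithms, *Adv. Comput. Math.* 12 (2000).

[14] G. Petrova, Rescaled pure greedy algorithm for Hilbert and Banach spaces, *Appl. Comput. Harmon. Anal.* 41 (2016).
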